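# Critical Dimension and Critical Edge Exponent of Fourier Phase Retrieval: a Synchronization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier phase retrieval asks for a $d$-dimensional array given the magnitudes of its oversampled Fourier transform. For $d\ge2$, noiseless data determine a generic array, but this says nothing about a noise level $\sigma$ that stays fixed as the number of pixels $n$ grows. We study a single diffraction pattern, with no mask and no reference. The pixels are independent complex Gaussians whose variance decays like the $\alpha$th power of the distance to the edge of the support. We determine exactly when recovery survives a fixed noise level:

- If $d\ge3$, or if $d=2$ and $\alpha<1/2$, then for all small $\sigma$ the array can be estimated with mean square error $\sigma^{c}$ per pixel. Given data-independent tables, this takes $O(n\log n)$ operations.
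- In all other cases, including $d=2$ and $\alpha=1/2$, every estimator is asymptotically uncorrelated with the array for every $\sigma>0$.
- The spectral method fails in both regimes, however large the oversampling ratio.

## I. Introduction

A far-field detector records the magnitude of a wave and loses its phase. We model the measurements as
$$y=|z|,\qquad z=\sqrt\delta\,Ax_\star+\sigma w. \tag{1}$$
Here $x_\star\in\mathbb C^n$ is the object, $A\in\mathbb C^{m\times n}$ has orthonormal columns, $\delta=m/n$, and $w$ is noise.

This problem is well understood when $A$ is random. Ma, Dudeja, Xu, Maleki and Wang [1] predicted that for Haar distributed $A$ the spectral estimator becomes informative at $\delta=2$. The prediction was proved in [2], and a matching information-theoretic bound in [3]. For randomized Fourier and Hadamard designs, see [4]–[6]. The authors of [1] observe that random masks are unavailable in important applications, and they leave the non-random Fourier model open.

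The classical theory of that model is algebraic. Noiseless data are highly ambiguous for $d=1$, and they determine a generic object for every $d\ge2$ [7], [8]. Numerical work points to a finer picture. Fienup [9] found that sharp edges ease reconstruction. Barnett, Epstein, Greengard and Magland [10] related ill-conditioning to soft objects and loose supports. Elser and Eisebitt [11] studied the loss of uniqueness caused by noise. These works do not decide which objects can be recovered at a fixed noise level as $n\to\infty$.

In this paper we settle that question for Gaussian objects with a power-law edge.

- Two and three dimensions behave differently. In three dimensions every such object tolerates a fixed amount of noise. In two dimensions there is a critical edge exponent, equal to $1/2$.
- Whenever recovery is possible at some positive noise level, it is achieved at low noise by solving small problems and synchronizing their solutions over a hierarchy of scales.

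Several ideas come from earlier work. The impossibility proof is the relative entropy form of the Mermin–Wagner argument [12], [13]. The role of recurrence and of long-range couplings is known for spin systems [14], [15]. The closest result in estimation is that of Abbe, Massoulié, Montanari, Sly and Srivastava [16]: with independent errors on the edges of $\mathbb Z^d$, phases can be synchronized for $d\ge3$ but not for $d=2$. Synchronization has been used for phase retrieval with specially designed measurements [17]. Our local step is a quantitative form of zero-sheet separation [18], proved by Ehrenpreis' $\bar\partial$ method [19]. Our basic recursion is of Migdal–Kadanoff type [20].

*Notations:* $\operatorname{avg}$ is a uniform average. $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The superscript $\mathsf H$ denotes conjugate transposition. The positive constants $c,C$ may change from line to line. They do not depend on $N$, and they do not depend on $\sigma$ except in Appendix A.

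## II. Asymptotic Analysis of the Fourier Model

### A. Assumptions

**Assumption 1.** Fix integers $d\ge1$ and $\rho\ge3$. Let $N$ be odd, $M=\rho N$, $n=N^d$ and $m=M^d$. The sensing matrix is
$$A_{uj}=m^{-1/2}e^{2\pi\mathrm i\,j\cdot u/M},\qquad u\in\mathbb Z_M^d,\quad j\in\mathbb Z^d,\ \max_l|j_l|<N/2 .$$

**Assumption 2.** The pixels are independent, with $x_{\star,j}\sim\mathcal{CN}\big(0,\prod_lS(j_l/N)\big)$. Here
$$S(s)=S_0(s)(1-4s^2)^\alpha\quad\text{on }[-\tfrac12,\tfrac12],$$
where $\alpha\ge0$, the function $S_0$ is smooth, even and positive on the closed interval, and $\int S=1$. The noise $w\sim\mathcal{CN}(0,I)$ is independent of $x_\star$.

The choice $S=1$ gives i.i.d. pixels. In general $z$ is a stationary Gaussian field with real covariance
$$\Sigma_{uv}=\prod_l\kappa(u_l-v_l)+\sigma^2\mathbb I(u=v),\qquad \kappa(x)=\frac1N\sum_{|j|<N/2}S(j/N)e^{2\pi\mathrm ijx/M}. \tag{2}$$
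It satisfies $\sigma^2I\preceq\Sigma\preceq(C+\sigma^2)I$. Put $\omega=\pi/\rho$. Poisson summation and the endpoint expansion of Fourier integrals [21] give, for some $c_1>0$ and all $1\le x\le M/2$,
$$\kappa(x)=c_1x^{-1-\alpha}\sin(\omega x-\pi\alpha/2)+O(x^{-2-\alpha}+M^{-1-\alpha}). \tag{3}$$
For $\alpha=0$, this uses the fact that the leading terms of the Poisson sum alternate in sign.

The data cannot distinguish $x$ from $e^{\mathrm i\theta}x$, or from its twin $(\overline{x_{-j}})_j$. These operations form the group $O(2)$. It acts on $z$ pointwise once $\mathbb C$ is identified with $\mathbb R^2$.

### B. Asymptotic analysis

The deciding condition is
$$d\ge3,\qquad\text{or}\qquad d=2\ \text{ and }\ \alpha<\tfrac12 . \tag{4}$$

**Theorem 1 (Recovery).** Suppose (4) holds. There are $\sigma_0,c>0$ such that for every $0<\sigma\le\sigma_0$ some estimator $\hat x(y)$ satisfies
$$\limsup_{N\to\infty}\ \frac1n\,\mathbb E\min_{Q\in O(2)}|Q\hat x-x_\star|^2\le\sigma^c .$$
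Given tables that do not depend on $y$, it uses $O_\sigma(n\log n)$ real arithmetic operations.

For the converse we also allow translations. Let $P(\hat x,x_\star)$ be the maximum of $|\langle x',x_\star\rangle|/(|\hat x||x_\star|)$ over all cyclic translates $x'$, in $\mathbb Z_M^d$, of $\hat x$ and of its twin.

**Theorem 2 (Impossibility).** Suppose (4) fails. For every $\sigma>0$,
$$\lim_{N\to\infty}\ \sup_{\hat x}\ \mathbb E\,P(\hat x(y),x_\star)=0 ,$$
where the supremum is over all nonzero estimators.

**Proposition 1 (Spectral method).** Let $d$, $\alpha$ and $\sigma>0$ be arbitrary. Let $\mathcal T$ be a bounded measurable function that equals its essential supremum only on a null set. Then any leading eigenvector $\hat x$ of $A^{\mathsf H}\operatorname{diag}(\mathcal T(y))A$ satisfies $P(\hat x,x_\star)\to0$ in probability.

Proposition 1 covers the trimming function, the Mondelli–Montanari function and the regularized optimal function used in [1]. It is proved together with Theorem 2 in Appendix A.

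### C. Discussions

Multiplying $z(u)$ by $e^{\mathrm i\theta(u)}$ leaves $y$ unchanged. The resulting change in the law of $z$ is controlled by
$$\mathcal E(\theta)=\sum_{u,v}\Sigma_{uv}^2\,(\theta(u)-\theta(v))^2 . \tag{5}$$
Consider a twist of order one across a cube of side $L$. Nearby pairs contribute about $L^{d-2}$ to (5). By (3), distant pairs along the coordinate axes contribute about $L^{d-1-2\alpha}$. Condition (4) says that one of these two exponents is positive.

This calculation explains the threshold, but it does not produce an estimator. We must first recover $z$ stably on small blocks, and then combine estimates whose errors are dependent. For $d=2$ and $\alpha>0$ there is a further difficulty: the long-range correlations that fix the phases are far weaker than the errors of the block estimates. Lemma 6 shows that these correlations nevertheless survive all stages of the algorithm.

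## III. A Synchronization-Based Algorithm

Throughout this section $d\ge2$, $\sigma$ is small, and $N\ge N_0(\sigma)$. The notation $o(1)$ refers to $\sigma\to0$, uniformly in $N$ and in the level $k$. We regard $z(u)$ as a vector in $\mathbb R^2$.

### A. Blocks, frames and links

Let $R=\lfloor\sigma^{-1/(A_3+1)}\rfloor$ and take an integer $L_0\in[c_2R,2c_2R]$. The constants $A_3$ and $c_2$ come from Appendix B. We require $L_0\equiv1\pmod\rho$ if $\alpha=0$, and $L_0\equiv0\pmod\rho$ otherwise.

Let $\gamma\in(0,1/100]$ be a constant, specified below. For $\Theta\in[R^{1/200},R^{1/100}]$, let $K_k$ be the largest integer that is congruent to $1$ modulo $\rho$ and at most $\Theta^{(1+\gamma)^k}$. Put $L_{k+1}=K_kL_k$. Then $L_k^{c}\le K_k\le L_k^{1/50}$.

Choose $\Theta$ and $J$ so that $(1-C/K_0)M\le L_J\le M$. This is possible because the jumps of $\log L_J$ as a function of $\Theta$ are at most $C/K_0$, and the ranges for consecutive $J$ overlap. Partition a cube of side $L_J$ into nested *blocks*, those of *level* $k$ having side $L_k$. Write $b^+$ for the $\rho R$-neighborhood of a set $b$. A *row* is a family of blocks that differ in only one coordinate.

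A *frame* of $b$ is a matrix $O_b\in O(2)$ that is a function of $z|_{b^+}$ and satisfies $O_b(Qz)=QO_b(z)$ for all $Q\in O(2)$. Frames are used only in the analysis, and we define them as minimizers. Ties are broken equivariantly, by first normalizing $z$ with the polar factor of two fixed samples.

A *link* between blocks $b,b'$ of one row is a matrix $\hat Q_{bb'}\in O(2)$ computed from $y$ on the $\rho R$-neighborhood of their convex hull. We set $\hat Q_{b'b}=\hat Q_{bb'}^{\mathsf T}$ and $\hat Q_{bb}=I$. The *error* of a link is $\|F_{bb'}-I\|_2$, where
$$F_{bb'}=O_b\hat Q_{bb'}O_{b'}^{\mathsf T}.$$
The law of $z$ is $O(2)$-invariant. Hence $\mathbb EF_{bb'}$ commutes with $O(2)$ and is a multiple of $I$.

Level $k$ is *$\epsilon$-linked* if any two of its blocks in a common row, with displacement at most $L_{k+1}$, have a link of error at most $\epsilon$. All constructions are identical, up to translation, for the blocks of a level.

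**Lemma 1 (Local estimates).** Each level-0 block has an estimate $g_b:b\to\mathbb R^2$, read from a finite table indexed by the rounded data $y|_{b^+}$, and a frame $O_b$, with the following properties.

(i) $\mathbb E\operatorname{avg}_{u\in b}|O_bg_b(u)-z(u)|^2\le CR^{-2/5}$.

(ii) Adjacent blocks have links of error at most $CR^{-1/5}$.

(iii) If $\alpha<1$, then for each line $\ell$ of $b$ parallel to axis $l$,
$$\Big\|\sum_{u\in\ell}e^{-\mathrm i\omega u_l}\big(O_bg_b(u)-z(u)\big)\Big\|_2\le CR^{-1/5}L_0^{(1-\alpha)/2},$$
where the sum is taken in $\mathbb C^2$.

The proof is in Appendix B. We also need a substitute for independence. Suppose the variables $X_r$ depend on $z$ in parallel slabs of width $O(L_k)$ and spacing $L_k$, inside a cube of side at most $K_k^{C}$. Lemma 8 in Appendix D gives
$$\operatorname{Var}\sum_rX_r\le p\sum_r\operatorname{Var}X_r,\qquad p=K_k^{o(1)}. \tag{6}$$
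Apply (6) once in each transverse direction. It follows that averaging over the $K_k^{d-1}$ parallel rows of a level-$(k+1)$ block multiplies a bound on the standard deviation by
$$\lambda=(p/K_k)^{(d-1)/2}.$$

### B. Three operations on links

**Lemma 2.** Write $K=K_k$.

(i) *Chaining.* If adjacent level-$k$ blocks have links of error at most $\eta$, then level $k$ is $C\sqrt{pK}\,\eta$-linked.

(ii) *Merging.* Suppose level $k$ is $\epsilon$-linked, and let $B$ have level $k+1$. There are matrices $Q_b\in O(2)$ for the children $b$ of $B$, computed from $y|_{B^+}$, and a frame $O_B$, such that
$$E_b=O_BQ_bO_b^{\mathsf T},\qquad \Delta_B=\operatorname{avg}_b\|E_b-I\|^2$$
satisfy
$$\|\operatorname{avg}_bE_b-I\|\le\Delta_B,\qquad \mathbb E\Delta_B\le C\epsilon^2,\qquad \|\Delta_B\|_2\le C(\epsilon^2+\lambda\epsilon). \tag{7}$$

(iii) *Promotion.* In the setting of (ii), let $B'$ be in the same row as $B$. Write $b'$ for the child of $B'$ corresponding to $b$. If all pairs $(b,b')$ have links of error at most $\eta$, then $(B,B')$ has a link of error at most
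$$C\big(\eta^2+\epsilon^2+\lambda(\eta+\epsilon)\big). \tag{8}$$

*Proof.* (i) Multiply the links along the row. The corresponding matrix $F$ is a product $F_1\cdots F_r$ with $r\le K$. Let $\theta_l\in(-\pi,\pi)$ be the rotation angle of $F_l$. Set $\theta_l=0$ if $F_l$ is a reflection or $-I$, which has probability at most $\eta^2$. Conjugating $z$ changes the sign of $\theta_l$, so $\mathbb E\theta_l=0$. By (6), $\mathbb E(\sum_l\theta_l)^2\le CpK\eta^2$, and the claim follows.

(ii) Call two children in a common row an edge, and let $\Xi$ be the average of $\|F_{bb'}-I\|^2$ over the edges. Join any two children by the path that changes the coordinates in order. If the endpoints are uniform and independent, each step is a uniform edge in its direction.

For a root $r$, let $Q_b^{(r)}$ be the product of the links from $r$ to $b$. Then
$$\operatorname{avg}_{r,b}\|O_rQ_b^{(r)}O_b^{\mathsf T}-I\|^2\le C\Xi .$$
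The algorithm chooses the root that minimizes the edge average of $\|Q_b\hat Q_{bb'}-Q_{b'}\|^2$. By the last display this minimum is at most $C\Xi$.

Put $H_b=Q_bO_b^{\mathsf T}$. Since $\|Q_b\hat Q_{bb'}-Q_{b'}\|=\|H_bF_{bb'}-H_{b'}\|$, the edge average of $\|H_b-H_{b'}\|^2$ is at most $C\Xi$. The same paths extend this bound to the average over all pairs. Let $O_B$ minimize $\operatorname{avg}_b\|OH_b-I\|^2$. Then $\Delta_B\le C\Xi$.

The part of $\Xi$ belonging to one row, normalized as an average, is at most $8$ and has mean at most $\epsilon^2$. Averaging over rows gives the last two bounds in (7). Finally, the optimality of $O_B$ makes $\operatorname{avg}_bE_b$ symmetric. The first bound now follows from the identity
$$E+E^{\mathsf T}-2I=-(E-I)^{\mathsf T}(E-I),\qquad E\in O(2). \tag{9}$$

(iii) Let $\hat Q_{BB'}$ be an orthogonal matrix nearest to $\operatorname{avg}_bQ_b\hat Q_{bb'}Q_{b'}^{\mathsf T}$. Then $\|F_{BB'}-I\|\le2\|\operatorname{avg}_bE_bF_{bb'}E_{b'}^{\mathsf T}-I\|$. Expand the product around $I$ and use (7). The right side is at most
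$$2\|\operatorname{avg}_bF_{bb'}-I\|+C\big(\Delta_B+\Delta_{B'}+\operatorname{avg}_b\|F_{bb'}-I\|^2\big).$$
Since $\mathbb EF_{bb'}$ is symmetric, (9) gives $\|\mathbb EF_{bb'}-I\|\le\eta^2$. Both averages therefore have mean $O(\eta^2)$ and standard deviation $O(\lambda\eta)$. ∎

### C. Error recursion

Let $\eta_k$ bound the error between adjacent blocks of level $k$. Lemma 1 gives $\eta_0\le K_0^{-10}$. Chaining, merging and promoting show that level $k$ is $\epsilon_k$-linked, with
$$\epsilon_k\le K_k^{1/2+o(1)}\eta_k,\qquad \eta_{k+1}\le K_k^{o(1)}\big(K_k\eta_k^2+K_k^{1-d/2}\eta_k\big). \tag{10}$$
For $d\ge3$, take $\gamma=1/100$. Induction gives $\eta_k\le K_k^{-2}$, and hence
$$\epsilon_k\le K_k^{-1}\qquad\text{for all }k<J. \tag{11}$$

For $d=2$ the recursion (10) does not contract, and we need a second source of links. Assume $\alpha<1/2$, and fix the following constants in order:

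- an integer $t\ge30$ with $\sigma^{-2}\le K_0^{t/10}$ for all small $\sigma$, and $T=10t$;
- an integer $k_0$ with $(k_0-T)(\frac12-\alpha)\ge4T$;
- $\gamma>0$ with $(1+\gamma)^{k_0+1}\le1.01$.

**Lemma 3 (Long links).** Let $d=2$, $\alpha<1/2$ and $k_0\le k\le J-k_0$. Suppose the levels $l<k$ have been merged with $\epsilon_l\le K_l^{-3}$. Put $j=k-T$. Let $D\le L_{k+1}$ be a positive multiple of $L_k$ with $\sin(\omega D-\pi\alpha/2)\ne0$. Then blocks of level $j+t$ with displacement $D$ along an axis have links of error at most $K_j^{-1/4}$.

The proof is in Appendix C. We use the lemma to obtain (11) in three ranges of $k$.

For $k<k_0$, each step of (10) loses only a factor $K_0^{o(1)}$. Thus $\epsilon_k\le K_k^{-3}$.

For $k_0\le k\le J-k_0$, promote the links of Lemma 3 from level $j+t$ to level $k$. By (8), each of these $9t$ promotions turns an error $\eta\le K_j^{-1/4}$ into at most $K_j^{-1/5}\eta+K_j^{-3.4}$. The final error is $O(K_j^{-3.4})$. By our congruence conditions, the sine in Lemma 3 vanishes only if $\alpha=0$ and $\rho$ divides $D/L_k$. In that case we multiply two links with displacements $D-L_k$ and $L_k$. Since $K_k\le2K_j^{1.01}$, we obtain $\epsilon_k\le K_k^{-3}$.

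For the last $k_0$ levels we return to (10), starting from $\eta_{J-k_0}\le K_{J-k_0}^{-3}$. This gives $\epsilon_k\le K_k^{-1}$, and completes the proof of (11).

### D. Proof of Theorem 1

For $u\in b_0\subset\dots\subset b_J$, where $b_k$ has level $k$, set
$$\hat z(u)=Q_{b_{J-1}}\cdots Q_{b_0}\,g_{b_0}(u).$$
Set $\hat z=0$ outside $b_J$, and let $\hat x=\delta^{-1/2}A^{\mathsf H}\hat z$. Then
$$O_{b_J}\hat z(u)=E(u)\,O_{b_0}g_{b_0}(u),\qquad E(u)=E_{b_{J-1}}\cdots E_{b_0}.$$
By (7) and (11), $(\mathbb E\operatorname{avg}_u\|E(u)-I\|^2)^{1/2}\le C\sum_k\epsilon_k\le C/K_0$. Since $E(u)$ is bounded, the Cauchy–Schwarz inequality and Lemma 1(i) give
$$\mathbb E\operatorname{avg}_u|O_{b_J}\hat z(u)-z(u)|^2\le C/K_0 .$$
The map $A^{\mathsf H}$ is a contraction that commutes with $O(2)$. The error per pixel is therefore at most $C/K_0+C\sigma^2\le\sigma^c$.

It remains to count operations. At level $k$, the operations of Lemma 2 cost $O(K_k^{d+2})$ per block, and those of Appendix C cost $O(L_k^2)$ per block. Each of the $O(\log\log N)$ levels thus costs $O(n)$. The local step costs $O_\sigma(n)$, and $\hat x$ requires one FFT. The precomputed tables are that of Lemma 1 and, for $d=2$, one projection matrix for each level and direction. ∎

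## IV. Conclusions

At a fixed noise level, the solvability of Fourier phase retrieval depends on the dimension and on the sharpness of the edge, and (4) is the exact condition in our model. The transitions between $d=2$ and $d=3$, and at $\alpha=1/2$, are invisible to the uniqueness theory. Our constants are far from practical, and we do not determine the largest tolerable $\sigma$. We also do not treat the sampling rate $\rho=2$, or noise added after the modulus is taken.

## Appendix A. Proofs of Theorem 2 and Proposition 1

### A. Proof of Theorem 2

We first construct a twist of small energy. Let $|u|_\infty$ denote distance to the origin on the torus. Put $\phi(r)=\log\log(r+e)$, $r_0=\sqrt M$, and
$$\theta(u)=\pi\big(1-\phi(|u|_\infty)/\phi(r_0)\big)_+ .$$
Since (4) fails, $d\le2$ and $\kappa(x)^2\le Cx^{-1-d}$. By the triangle inequality it suffices, in (5), to sum over axis-parallel pairs at distance $x$ with weight $Cx^{-1-d}$.

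If the point of a pair nearer to the origin has norm $r$, the increment of $\phi$ is at most $\log(1+x/r')/\log r'$, where $r'=r+e$. Also
$$\sum_{x\ge1}x^{-1-d}\log^2(1+x/r')\le Cr'^{-d}\log r'.$$
Therefore
$$\mathcal E(\theta)\le\frac C{\phi(r_0)^2}\sum_{r\le r_0}\frac1{r'\log r'}\le\frac C{\log\log M}.$$

Let $\Sigma'$ be the covariance of $e^{\mathrm i\theta}z$. The symmetrized relative entropy between the two laws is
$$\operatorname{Tr}\big[\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big]\le\sigma^{-4}\mathcal E(\theta).$$
Hence their Hellinger distance tends to zero.

Suppose $u_2,u_3,u_4$ are farther than $r_0$ from $u_1$, and center $\theta$ at $u_1$. For $|F|\le1$, the variable $F(y)z(u_1)z(u_2)\overline{z(u_3)z(u_4)}$ has bounded second moment and changes sign under the twist. Consequently, uniformly in $F$ and in the four points,
$$\mathbb E\big[F(y)\,z(u_1)z(u_2)\overline{z(u_3)z(u_4)}\big]\to0. \tag{12}$$

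Now let $\hat z(y)$ satisfy $\operatorname{avg}|\hat z|^2\le1$, and let $\chi$ range over the characters of $\mathbb Z_M^d$. We claim that, uniformly in $\hat z$,
$$\mathbb E\max_\chi\big|\operatorname{avg}\chi\,\overline{\hat z}\,z\big|\to0. \tag{13}$$
By Hölder's inequality, the points where $|\hat z|>V$ contribute at most $CV^{-1/2}$. For the rest, put $h=\overline{\hat z}\,z\,\mathbb I(|\hat z|\le V)$. Then
$$\sum_\chi|\operatorname{avg}\chi h|^4=\operatorname{avg}_{u_1+u_2=u_3+u_4}h(u_1)h(u_2)\overline{h(u_3)h(u_4)}.$$
All but a vanishing fraction of the quadruples are covered by (12), so the expectation tends to zero. Letting $V\to\infty$ proves (13).

It remains to replace $z$ by $\sqrt\delta Ax_\star=Wz+z'$. Here $W$ is the Wiener filter, and $z'$ is Gaussian, independent of $z$, with bounded covariance. The term $z'$ contributes $O(\sqrt{\log m/m})$ to the maximum.

The multiplier of $W$ samples a fixed Riemann integrable function. Thus $Wz$ is approximated in normalized mean square, to any accuracy, by a fixed finite combination of translates of $z$. To each of them (13) applies, after translating $\hat z$.

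Finally, characters correspond to translations of $\hat x$, the twin of an estimator is an estimator, and $|x_\star|^2/n\to1$. ∎

### B. Proof of Proposition 1

Normalize so that $0\le\mathcal T\le1$ almost everywhere, with essential supremum $1$. Fix $\epsilon>0$. For every $u$, a modulated constant unit vector $x$ puts all but $\epsilon$ of the energy of $Ax$ in a cube around $u$. The side of this cube depends on $\epsilon$ but not on $N$.

With probability bounded away from zero, $\mathcal T(y)>1-\epsilon$ throughout such a cube. By Lemma 8(i) and Chebyshev's inequality, some cube has this property with probability tending to one. Hence the leading eigenvalue tends to $1$.

For a unit leading eigenvector it follows that $\sum_u(1-\mathcal T(y_u))|(A\hat x)_u|^2\to0$. So $A\hat x$ concentrates on the set where $\mathcal T(y_u)>1-\epsilon$. As $\epsilon\to0$, the expected density of this set tends to zero, and so does its share of the energy of $Ax_\star$. Translating $\hat x$ or passing to its twin does not change the moduli of its Fourier transform. The claim follows. ∎

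## Appendix B. Proof of Lemma 1

Lemma 1 involves $z$ only on windows whose size does not depend on $N$. On such a window the covariance converges to a nonsingular limit as $N\to\infty$. It is therefore enough to treat the limiting field
$$z(u)=f(u/\rho)+\sigma w(u),\qquad f(\zeta)=\int\prod_l\sqrt{S(s_l)}\,e^{2\pi\mathrm is\cdot\zeta}\,d\mathcal W(s),$$
where $\mathcal W$ is complex white noise. The function $f$ is entire on $\mathbb C^d$.

### A. Regular functions

In this appendix the *grid* is $\rho^{-1}\mathbb Z^d$. A *grid line* is a complex line on which all coordinates but one are fixed at grid values. A *bundle* consists of $\lceil\sqrt R\rceil$ consecutive parallel grid lines. Let $\Omega_r$ be the cube where all real and imaginary parts are at most $r$ in absolute value. Put
$$f^\sharp(\zeta)=\overline{f(\bar\zeta)},\qquad \varphi(\zeta)=\pi\sum_l\sqrt{1+(\operatorname{Im}\zeta_l)^2},\qquad v(\tau)=\int S(s)e^{-4\pi s\tau}ds .$$

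An entire function $f$ is *regular* if the following hold on $\Omega_R$.

- **(R1)** $|f|\le Re^\varphi$. This is required on $\Omega_{R+1}$.
- **(R2)** $|f|+|\nabla f|\ge R^{-A_1}e^\varphi$. On grid lines in direction $l$, the same holds with $\partial_lf$ in place of $\nabla f$. At grid points, $|f|\ge R^{-A_1}$.
- **(R3)** $(|f|+|f^\sharp|)e^{-\varphi}+|\nabla f\wedge\nabla f^\sharp|e^{-2\varphi}\ge R^{-A_1}$.
- **(R4)** For each bundle in direction $l$ and each value of $\zeta_l$, the average of $|f|^2$ over the bundle lies within a factor $1\pm R^{-1/5}$ of $v(\operatorname{Im}\zeta_l)$.

**Lemma 4.** For a suitable constant $A_1$, the field $f$ is regular with probability at least $1-R^{-100}$.

*Proof.* Property (R1) follows from $\mathbb E|f|^2\le e^{2\varphi}$, the sub-mean value inequality on unit cubes, and Gaussian moment bounds. Given (R1), Cauchy's estimates show that all the normalized quantities above are $R^C$-Lipschitz. They can therefore be checked on nets.

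Along a bundle, $f/\sqrt v$ is a stationary Gaussian sequence with unit variance and bounded spectral density. The average of its squared modulus deviates from $1$ by $R^{-1/5}/2$ with probability at most $2\exp(-cR^{1/10})$. Since $v(\tau)\ge R^{-C}e^{2\pi|\tau|}$ for $|\tau|\le R$, a net gives (R4).

Let $\tau=\operatorname{Im}\zeta$. A linear combination of the values of $f$ and $\nabla f$ at $\zeta$ and at $\bar\zeta$ has variance
$$\int\prod_lS(s_l)\,\big|P_1(s)e^{-2\pi s\cdot\tau}+P_2(s)e^{2\pi s\cdot\tau}\big|^2ds, \tag{14}$$
with $P_1,P_2$ affine. Write $\|P_i\|$ for the norm of the coefficients. Consider a cube of side $1/R$, at distance $3/R$ from the faces that meet at the corner minimizing $s\cdot\tau$. If $P_2=0$, integrating over this cube bounds (14) below by $R^{-C}\|P_1\|^2e^{2\varphi}$. So $e^{-\varphi}(f,\nabla f)$ has density at most $R^C$.

Use a net of mesh $\epsilon$. The three parts of (R2) then fail at level $\epsilon$ with probabilities at most $R^C\epsilon^{-2d}\epsilon^{2d+2}$, $R^C\epsilon^{-2}\epsilon^4$ and $R^C\epsilon^2$, respectively.

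For (R3), consider pairs of vectors of norm at most $R^C$ whose wedge product has norm at most $\epsilon$. They occupy volume at most $R^C\epsilon^{d-1}$ in the real case, and $R^C\epsilon^{2d-2}$ in the complex case. On the real cube, (R3) therefore fails at level $\epsilon_1$ with probability at most $R^C\epsilon_1^{-d}\epsilon_1^{d+1}$. Fix $\epsilon_1$ to be a large negative power of $R$. By the Lipschitz bound, this also covers $|\tau|\le R^{-C}\epsilon_1$.

At the remaining points, $|\tau_l|\ge R^{-C}$ for some $l$ and a new constant $C$. Let $\mathcal S$ denote the shift by $1/R$ in $s_l$. The operator $(\mathcal S-e^{2\pi\tau_l/R})^2$ annihilates the second term inside the modulus in (14). It replaces $P_1$ by an affine function of norm at least $c(|\tau_l|/R)^4\|P_1\|$. Integrating over the same small cube, and then exchanging the two terms, bounds (14) below by $R^{-C}(\|P_1\|^2+\|P_2\|^2)e^{2\varphi}$.

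The normalized values and gradients at $\zeta$ and $\bar\zeta$ thus have joint density at most $R^C$. Hence (R3) fails at level $\epsilon$ with probability at most $R^C\epsilon^{-2d}\epsilon^{2d+2}$. Take $\epsilon=R^{-A_1}$ with $A_1$ large. ∎

### B. Stability for regular functions

**Lemma 5.** There are constants $A_3,c_3>0$ with the following property. Let $f,g$ be regular, with $\big||f|-|g|\big|\le R^{-A_3}$ at the grid points of $\Omega_R$. Then there is $Q\in O(2)$ such that, on the real part of each grid line in $\Omega_{c_3R}$,
$$Qg=qf+O(R^{-10}),\qquad |q-1|\le CR^{-1/5},\qquad |q'|\le CR^{-6/5}.$$
The function $q$ may depend on the line.

*Proof.* We write $\lesssim$ for inequality up to a factor $R^C$, with $C$ independent of $A_3$. We work on a cube $\Omega_{cR}$ and decrease $c$ finitely many times.

Apply Lemma 7 in each variable to $H=ff^\sharp-gg^\sharp$. For large $A_3$, this shows that $H$ and its first two derivatives are $O(R^{-A_3/2}e^{2\varphi})$.

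*Step 1: each zero of $f$ is assigned to $g$ or to $g^\sharp$.* For an antisymmetric matrix $Z$ of unit norm, the vector field $\mathcal X=\sum_{i,l}Z_{il}(\partial_if)\partial_l$ annihilates $f$. Hence
$$\mathcal X^r(gg^\sharp)=f\,\mathcal X^rf^\sharp-\mathcal X^rH .$$
Put $a_r=e^{-(r+1)\varphi}\mathcal X^rg$, $b_r=e^{-(r+1)\varphi}\mathcal X^rg^\sharp$ and $\epsilon=|f|e^{-\varphi}+R^{-A_3/2}$. Taking $r=0,1,2$ gives
$$|a_0b_0|,\quad|a_0b_1+a_1b_0|,\quad|a_0b_2+2a_1b_1+a_2b_0|\ \lesssim\ \epsilon .$$
The first two bounds control the product and the sum of $a_0b_1$ and $a_1b_0$, so both are $\lesssim\epsilon^{1/2}$. Multiplying the third by $a_1b_1$ then gives $|a_1b_1|\lesssim\epsilon^{1/4}$.

Define
$$m_+=|g|e^{-\varphi}+|\nabla f\wedge\nabla g|e^{-2\varphi},$$
and define $m_-$ in the same way with $g^\sharp$. At each point, choose $Z$ so that $|a_1|$ and $|b_1|$ are both comparable to their maxima over $Z$. We obtain $m_+m_-\lesssim\epsilon^{1/4}$. On the other hand,
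$$|\nabla f|\,|\nabla g\wedge\nabla g^\sharp|\le C\big(|\nabla f\wedge\nabla g|\,|\nabla g^\sharp|+|\nabla f\wedge\nabla g^\sharp|\,|\nabla g|\big).$$
So (R2) for $f$ and (R3) for $g$ give $m_++m_-\gtrsim1$ wherever $|f|\le R^{-A_1}e^\varphi/2$.

Fix a large constant $A_2$, and let $A_3\ge2A_2$. On the set $\mathcal V=\{|f|\le R^{-A_2}e^\varphi\}$ we then have $m_+\ne m_-$. Thus $\mathcal V$ splits into two relatively open and closed sets, $\mathcal V_+=\{m_+<m_-\}$ and $\mathcal V_-=\{m_-<m_+\}$. At a zero of $f$ in $\mathcal V_+$,
$$|g|\lesssim R^{-A_3/8}e^\varphi . \tag{15}$$
At a zero in $\mathcal V_-$, the same bound holds for $g^\sharp$.

*Step 2: the assignment is constant on the grid lines.* This step uses $d\ge2$. Let $\psi$ be smooth, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put
$$\chi=\mathbb I_{\mathcal V_+}\,\psi(R^{A_2}|f|e^{-\varphi}),\qquad \nu_l=(\bar\partial_l\chi)/f .$$
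These functions are smooth, since $\chi$ is locally constant near the zeros of $f$. They satisfy $|\nu_l|\lesssim e^{-\varphi}$ and $\bar\partial_i\nu_l=\bar\partial_l\nu_i$.

Let $\Omega_r$, with $r=cR$, be the current cube, and put $W(\zeta)=\exp(-\sum_l\zeta_l^2/r)$. On $\Omega_r$,
$$|W|e^{-\varphi}\le\exp\big(-|\operatorname{Re}\zeta|^2/r-2|\operatorname{Im}\zeta|\big).$$
Let $\tilde\nu_l$ be $W\nu_l$ times a cutoff that is supported in $\Omega_r$ and equals $1$ on $\Omega_{r/2}$. Then $\bar\partial_i\tilde\nu_l-\bar\partial_l\tilde\nu_i=O(e^{-cR})$.

Let $\mathcal C_l$ be the Cauchy transform in $\zeta_l$, which inverts $\bar\partial_l$ on compactly supported functions. Put $h_l=\mathcal C_l\tilde\nu_l$. Then
$$h_l-h_i=\mathcal C_i\mathcal C_l(\bar\partial_i\tilde\nu_l-\bar\partial_l\tilde\nu_i)=O(e^{-cR}). \tag{16}$$

Take $s=c'r$ with $c'$ small. Let $\Lambda_l\subset\Omega_s$ be the set where every coordinate except $\zeta_l$ is real. For $i\ne l$, the transform $\mathcal C_i$ preserves the decay in $\operatorname{Im}\zeta_l$. So (16) gives
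$$|h_l/W|\le Ve^{-\varphi}\quad\text{on }\Lambda_l,\qquad V=R^Ce^{2ds^2/r}.$$

The function $X_l=\chi-fh_l/W$ is holomorphic in $\zeta_l$. So is the smooth function
$$\frac{X_l(1-X_l)}f=\frac{\chi(1-\chi)}f-(1-2\chi)\frac{h_l}W-f\frac{h_l^2}{W^2}.$$
On $\Lambda_l$ its modulus is at most $V^3e^{-\pi|\operatorname{Im}\zeta_l|}$. The logarithm of this modulus is subharmonic. Averaging over a circle of radius $s/2$ bounds the modulus by $V^3e^{-s}$ for $|\zeta_l|\le s/2$. Hence, for small $c'$,
$$|X_l(1-X_l)|\le e^{-s/2}\quad\text{on }\Lambda_l\cap\Omega_{s/10}.$$
This set is connected, so $X_l$ is close to $0$ throughout it or close to $1$ throughout it. By (16) at the origin, the alternative is the same for every $l$.

At a zero of $f$ we have $X_l=\chi$. After replacing $g$ by $g^\sharp$ if necessary, (15) therefore holds at every zero of $f$ on every grid line in $\Omega_{cR}$.

*Step 3: division.* Restrict $f$ and $g$ to a grid line. By (R1), (R2) and Rouché's theorem, the zeros $\zeta_0$ of $f$ are simple and $R^{-C}$-separated. For the same reason, $|f|e^{-\varphi}\gtrsim\min(1,\operatorname{dist}(\cdot,\{f=0\}))$. The function
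$$q(\zeta)=\frac{g(\zeta)}{f(\zeta)}-\sum_{\zeta_0}\frac{g(\zeta_0)}{f'(\zeta_0)(\zeta-\zeta_0)},$$
with the sum over the zeros in the current cube, is holomorphic there. The maximum principle on small circles around the zeros gives $|q|\lesssim1$. By (15), $|g-qf|\lesssim R^{-A_3/8}e^\varphi$.

Now fix $A_3$ so large that this last error is at most $R^{-A_1-10}\sqrt v$. At grid points we then have $q=g/f+O(R^{-10})$ and $|q|=1+O(R^{-10})$.

*Step 4: the quotient is nearly constant.* Lemma 7 gives $|q|\le R^{0.01}$ on a smaller square. Cauchy's estimate then gives $|q'|\le CR^{-0.99}$. Thus $g/f$ changes by $O(R^{-0.99})$ between neighboring grid points, in every direction.

The quotients belonging to two lines of a bundle therefore differ by $O(R^{-0.49})$ at grid points. By Lemma 7, they differ by at most $R^{-0.4}$ on a smaller square. Comparing (R4) for $f$ and for $g$ now shows that $|q|=1+O(R^{-1/5})$ on that square.

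The Borel–Carathéodory inequality, applied to $\log q$, gives $|q'|\le CR^{-6/5}$. Hence $g/f$ is within $CR^{-1/5}$ of a single unimodular constant on the grid. We absorb this constant into $Q$. ∎

### C. Completion of the proof

Place the origin at a corner of $b$. Choose $c_2$ so that $b$ and its neighbors lie in $\Omega_{c_3R}$. Round the data in $\Omega_R$ to multiples of $R^{-A_3}/8$. For each rounded pattern, store the grid values of one regular $g$ whose moduli match the pattern within $R^{-A_3}/2$. Use $g=0$ if there is none. By (R1), the table is finite.

Let $g_b$ be the stored function. Let $O_b$ minimize $\sum_{u\in b}|Og_b-z|^2$. For a neighbor $b'$, let $\hat Q_{bb'}$ minimize $\sum_{u\in b}|g_b-Qg_{b'}|^2$.

With probability $1-O(R^{-100})$, the following hold for the blocks concerned:

- $f$ is regular;
- the noise is at most $R^{-A_3}/8$ on the window;
- the empirical second moment matrix of $f$ on the block lies between $I/4$ and $I$.

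On this event Lemma 5 applies. The last property forces $O_b$ to be within $CR^{-1/5}$ of the matrix $Q$ of Lemma 5, and likewise $\|F_{bb'}-I\|\le CR^{-1/5}$. Off the event we use $|g_b|\le CR$. This proves (i) and (ii).

For (iii), absorb the small rotation $O_bQ^{\mathsf T}$ into $q$ and sum by parts. A sum of at most $L_0$ consecutive terms $e^{-\mathrm i\omega u_l}f(u/\rho)$ has variance at most
$$C\int_{-\pi}^{\pi}\min(L_0,|\theta|^{-1})^2|\theta|^\alpha\,d\theta\le CL_0^{1-\alpha}.$$
The bounds on $q-1$ and $q'$ now give (iii). ∎

## Appendix C. Proof of Lemma 3

We treat displacements along the first axis, and index horizontal lines by $\ell=u_2$. The vectors $z(u)\in\mathbb R^2$ are embedded in $\mathbb C^2$.

### A. Messages and their response

Each block $b$ carries a *message* $\hat U_b$, with one entry in $\mathbb C^2$ for each of its lines. At level $0$, and at a parent $B$, we first form
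$$\hat U_{b,\ell}=\operatorname{avg}_{u_1}e^{-\mathrm i\omega u_1}g_b(u_1,\ell),\qquad \hat U_{B,\ell}=\operatorname{avg}_{b\text{ meeting }\ell}Q_b\hat U_{b,\ell}.$$
We then replace a level-$l$ message by zero if $|\hat U|^2=\sum_\ell|\hat U_\ell|^2$ exceeds $K_l$. Put $U_b=O_b\hat U_b$. This is an odd function of $z|_{b^+}$.

Before truncation, $\mathbb E|U_b|^2\le C$ at level $0$, by Lemma 1(iii). At level $l+1$, write $E_b=I+(E_b-I)$ and use (6) and (7). Before truncation this gives
$$\mathbb E|U_B|^2\le2pK_l+CK_l^2\epsilon_l^2\le K_l^{1+o(1)}.$$
So a message is discarded with probability at most $C/K_0$ at level $0$, and at most $K_l^{-\gamma/2}$ at level $l+1$.

Let $h_\ell(u)=e^{\mathrm i\omega u_1}\kappa(u_2-\ell)$, and let $\Sigma_{b^+}$ be the restriction of $\Sigma$ to $b^+$. Define
$$\xi^b_\ell=2\sum_{u,v\in b^+}\overline{h_\ell(u)}\,(\Sigma_{b^+}^{-1})_{uv}\,z(v).$$
Then
$$\mathbb E\big[z(u)(\xi_\ell^b)^{\mathsf H}\big]=h_\ell(u)I\qquad(u\in b^+). \tag{17}$$
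By Lemma 8(iii), the covariance of $(\xi^b_\ell)_\ell$ at level $l$ has operator norm
$$\Gamma_l\le\min\big(CL_l\sigma^{-2},\ K_l^{o(1)}L_l^{1+\alpha}\big). \tag{18}$$

If $b\subset B$, then (17) shows that $\xi^B-\xi^b$ is independent of $z|_{b^+}$. Its covariance is dominated by that of $\xi^B$. Let $b$ and $B$ have levels $l$ and $l'$. Conditioning on $z|_{b^+}$ gives
$$\mathbb E\big\|\operatorname{avg}_\ell U_{b,\ell}(\xi^B_\ell-\xi^b_\ell)^{\mathsf H}\big\|^2\le CK_l\Gamma_{l'}/L_l^2. \tag{19}$$

**Lemma 6 (Response).** Let $X_b=\operatorname{avg}_\ell U_{b,\ell}(\xi_\ell^b)^{\mathsf H}$. Under the hypotheses of Lemma 3, $\mathbb E\|X_b-I\|=o(1)$ uniformly over the levels $l\le k$.

*Proof.* At level $0$, first replace $O_bg_b$ by $z$. The resulting Gaussian bilinear form has mean $\kappa(0)I$, by (17), and $\kappa(0)\to1$. Wick's formula bounds its variance by $C\Gamma_0/L_0^2=o(1)$. By Lemma 1(iii) and (18), the replacement costs $R^{-1/5+o(1)}$. Truncation costs at most $C/K_0$.

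For a parent $B$, before truncation,
$$X_B=\operatorname{avg}_bE_b(X_b+Z_b),$$
where $Z_b$ is the matrix in (19). By (18), $\mathbb E\|Z_b\|^2\le K_l^3L_l^{-1/2}\le K_l^{-2}$. Since $E_b$ is orthogonal,
$$\mathbb E\|X_B-I\|\le\operatorname{avg}_b\mathbb E\|X_b-I\|+C\big(\epsilon_l+K_l^{-1}+K_l^{-\gamma/2}\big).$$
The increments sum to $o(1)$. ∎

### B. The link statistic

Write $K=K_j$, $L=L_j$ and $i=j+t$. The constants of Section III-C give
$$CK\sigma^{-2}\le K^{t/5},\qquad \frac{L_i}L\le K^{1.02t},\qquad \frac{L_i}D+\frac DM\le2K^{-9t}, \tag{20}$$
and
$$K^{1.5t}(D/L)^{1+\alpha}\le K^{2T}\le L^{1/2-\alpha}. \tag{21}$$
Inequality (21) is where $\alpha<1/2$ is essential.

For a level-$j$ block $a$, the $L\times L$ matrix with entries $\mathbb E[U_{a,\ell'}^{\mathsf H}U_{a,\ell}]$ has trace at most $K$ and does not depend on $a$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $K^{1+3t}/L$. Then $I-\Pi$ has rank at most $K^{-3t}L$.

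A prime will denote evaluation on the field shifted by $D$. Thus $\hat U_a'$ is a known unimodular multiple of the message of the shifted block. Define real $2\times2$ matrices by
$$\hat Y_a=\operatorname{Re}\operatorname{avg}_\ell(\Pi\hat U_a)_\ell(\Pi\hat U_a')_\ell^{\mathsf H},\qquad \hat Y_B=\operatorname{avg}_bQ_b\hat Y_bQ_b'^{\mathsf T}.$$
The second formula is used at levels $j+1,\dots,i$. Put $Y_b=O_b\hat Y_bO_b'^{\mathsf T}$. Then
$$Y_B=\operatorname{avg}_bE_bY_bE_b'^{\mathsf T}. \tag{22}$$
By symmetry and stationarity, $\mathbb EY_b=\mu_lI$ and $\|Y_b-\mu_lI\|_2=v_l$, where $\mu_l$ and $v_l$ depend only on the level $l$ of $b$.

By (2) and (3), the maximal linear correlation between $z|_{b^+}$ and its shift is at most
$$\varrho_l=CL_lD^{-1-\alpha}\sigma^{-2}.$$
The correlation between their Wiener chaoses of order $r$ is then at most $\varrho_l^r$ [22].

*Step 1: the initial second moment.* Let $V,V'\in\mathbb C^L$ be one component of $\Pi U_a$ and one component of $\Pi U_a'$. We have
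$$|\langle V,V'\rangle|^2=\operatorname{Tr}(VV^{\mathsf H}\,V'V'^{\mathsf H}).$$
Both matrices inside the trace are even functions of $z$, with norm at most $K$. Their means contribute at most $K^{2+3t}/L$, by the choice of $\Pi$. Their centered parts contribute at most $\varrho_j^2K^2$. Hence (20) and (21) give
$$v_j\le\frac{CK}L\big(K^{1.5t}L^{-1/2}+\varrho_j\big)\le K^{t/5}D^{-1-\alpha}. \tag{23}$$

*Step 2: the final mean.* Let $b$ have level $i$. For a level-$j$ block $a\subset b$, let $E_{a\to b}$ be the product of the matrices $E$ on the way from $a$ up to $b$. Put $\Phi_a=E_{a\to b}\Pi U_a$. By (22),
$$Y_b=\operatorname{Re}\operatorname{avg}_{a,\ell}\Phi_{a,\ell}\Phi_{a,\ell}'^{\mathsf H}.$$
By equivariance, the first chaos of $\Phi_{a,\ell}$ has the form $\sum_{u\in b^+}\beta_{a,\ell}(u)z(u)$ with scalar coefficients. They satisfy $\sum_{\ell,u}|\beta_{a,\ell}(u)|^2\le K\sigma^{-2}$. By (17),
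$$\Big(\operatorname{avg}_{a,\ell}\sum_u\beta_{a,\ell}(u)h_\ell(u)\Big)I=\mathbb E\operatorname{avg}_{a,\ell}\Phi_{a,\ell}(\xi_\ell^b)^{\mathsf H}=I+o(1). \tag{24}$$
The last equality follows from three estimates:

- Removing $\Pi$ costs at most $CL^{-1}(K\cdot K^{-3t}L\,\Gamma_i)^{1/2}=o(1)$, by (18) and (20).
- Replacing $\xi^b$ by $\xi^a$ costs $o(1)$, by (19)–(21).
- What remains is $\mathbb E\operatorname{avg}_aE_{a\to b}X_a=I+o(1)$, by Lemma 6 and (7).

Since $\Phi_a$ is odd, its higher chaoses contribute $O(\varrho_i^3K/L)$ to $\mu_i$. By (20), this is $o(D^{-1-\alpha})$. The first chaos contributes
$$\tfrac12\operatorname{avg}_{a,\ell}\operatorname{Re}\sum_{u,v}\beta_{a,\ell}(u)\overline{\beta_{a,\ell}(v)}\,\kappa(D+v_1-u_1)\,\kappa(v_2-u_2).$$
Put $\psi=\omega D-\pi\alpha/2$. By (3) and (20), for $|x|\le CL_i$,
$$\kappa(D+x)=c_1D^{-1-\alpha}\big(\sin(\psi+\omega x)+O(K^{-9t})\big).$$
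The remainder contributes at most $CD^{-1-\alpha}K^{-9t}L_iK\sigma^{-2}/L=o(D^{-1-\alpha})$.

In the main term, only the part symmetric in $u$ and $v$ survives, namely $\sin\psi\,\cos(\omega(v_1-u_1))$. Split the cosine into two exponentials. Each gives a nonnegative form, and the Cauchy–Schwarz inequality for the kernel $\kappa$ yields
$$\sum_{u,v}\beta(u)\overline{\beta(v)}\cos(\omega(v_1-u_1))\,\kappa(v_2-u_2)\ge\frac1{2\kappa(0)}\Big|\sum_u\beta(u)h_\ell(u)\Big|^2 .$$
The number $\sin\psi$ takes only finitely many values. So (24) and Jensen's inequality show that $\mu_i$ has the sign of $\sin\psi$, and
$$|\mu_i|\ge cD^{-1-\alpha}. \tag{25}$$

*Step 3: concentration.* For $j\le l<i$, put $\tilde Y_b=Y_b-\mu_lI$ and $d_b=\|E_b-I\|+\|E_b'-I\|\le6$. By (22),
$$\|Y_B-\mu_lI\|\le\|\operatorname{avg}_b\tilde Y_b\|+(|\mu_l|+Kv_l)\operatorname{avg}_bd_b+6\operatorname{avg}_b\|\tilde Y_b\|\,\mathbb I(\|\tilde Y_b\|>Kv_l).$$
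By (6) and (7), the three terms have $L^2$ norms at most $\lambda v_l$, $CK^{-3}(|\mu_l|+Kv_l)$ and $6(K^{-1}+\lambda)v_l$. Therefore
$$\max\big(v_{l+1},|\mu_{l+1}-\mu_l|\big)\le K^{-1/3}(v_l+|\mu_l|). \tag{26}$$

Suppose that $v_l>|\mu_l|$ for all $j\le l<i$. Then (23) and (26) give
$$|\mu_i|\le3(2K^{-1/3})^{t-1}K^{t/5}D^{-1-\alpha},$$
which contradicts (25). So $v_l\le|\mu_l|$ for some $l<i$. By (26) this inequality persists at later levels, and $v_i\le4K^{-1/3}|\mu_i|$.

Take as the link an orthogonal matrix nearest to $(\sin\psi)\hat Y_b$. Its error is at most $2v_i/|\mu_i|\le K^{-1/4}$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 7 (Propagation of smallness).** Let $0\le a\le2\pi$ and $0<\beta<1$, and let $r$ be large. Let $F$ be holomorphic on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le r$, with $|F|\le e^{a|\operatorname{Im}\zeta|}$. Suppose $|F|\le\epsilon$ at the points of $\rho^{-1}\mathbb Z$ in the square, where $\epsilon\ge e^{-\sqrt r}$. Then
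$$|F|\le C\epsilon^{1-\beta}(\log r)\,e^{a|\operatorname{Im}\zeta|}$$
on the concentric square of half-side $c(\beta)r$.

*Proof.* For real $x$ with $|x|\le r/2$, integrate
$$\frac{F(\zeta)\,e^{-(\zeta-x)^2/r}}{(\zeta-x)\sin(\pi\rho\zeta)}$$
around the square, with its vertical sides moved inward to points midway between grid points. Since $\rho\ge3$, the integral is $O(e^{-cr})$. The residue theorem gives $|F(x)|\le C\epsilon\log r$. Now apply the two-constants theorem to $Fe^{\pm\mathrm ia\zeta}$ in the upper and lower halves of the square. Near the origin, the segment $[-r/2,r/2]$ has harmonic measure at least $1-\beta$. ∎

**Lemma 8.** Let $\sigma\le1$. Let the square integrable variables $X_b$ depend on $z$ in parallel slabs of width at most $CL$ and spacing $L$.

(i) $\operatorname{Var}\sum_bX_b\le C\sigma^{-2}\sum_b\operatorname{Var}X_b$. For $\sigma>1$ the same holds with constant $C$.

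(ii) Suppose all $X_b$ depend on one cube of side at most $e^{1/\sigma}$, and $N\ge N_0(\sigma)$. Then $C\sigma^{-2}$ can be replaced by $\sigma^{-o(1)}$.

(iii) The bounds (6) and (18) hold.

*Proof.* It suffices to prove (i) and (ii) for linear $X_b$. Indeed, the linear inequality with constant $p$ says that $\sum_bP_b\preceq pI$, where $P_b$ projects onto the Gaussian space of slab $b$. On the chaos of order $r$ we then have
$$\sum_bP_b^{\otimes r}\preceq\sum_bP_b\otimes I\preceq pI .$$
Part (i) now follows from the bounds on $\Sigma$ and the bounded overlap of the slabs.

For (ii) we may use the limiting covariance, which on the given cube is within a factor $2$ of $\Sigma$ for large $N$. Its spectral density is $\prod_ls(\theta_l)+\sigma^2$. Here $s(\theta)\asymp(\omega-|\theta|)^\alpha$ for $|\theta|<\omega$, and $s=0$ elsewhere. Write $\|P\|_s^2=\int s|P|^2$, and similarly for other weights.

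Fix an integer $r$ and put $\tau=\sigma^{1/r}/L$. Let $P$ be a trigonometric polynomial whose frequencies lie in an interval of length $CL$; we may center this interval at zero. The $r$th difference of $P$ with step $h\le2\tau$ has $L^2$ norm at most $C_r\|P\|_{\sigma^2}$. Its supremum is at most $C_r\sqrt L\,\|P\|_{\sigma^2}$.

Up to this difference, $P(\theta)$ is a fixed linear combination of $P(\theta-h),\dots,P(\theta-rh)$. We use this twice. First take $h=2\tau$ and integrate over $|\theta-\omega|\le\tau$. Then take $\theta=\omega$ and average over $h\in[\tau,2\tau]$. In both cases $s\ge c\tau^\alpha$ at the shifted points. Hence
$$\tau^\alpha\int_{|\theta-\omega|\le\tau}|P|^2+\tau^{1+\alpha}|P(\omega)|^2\le C_r\|P\|^2_{s+\sigma^2}. \tag{27}$$
The same holds at $-\omega$.

Let $s_\tau(\theta)=\sup_{|h|\le\tau}s(\theta+h)$. By (27), $\|P\|_{s_\tau}\le C_r\|P\|_{s+\sigma^2}$. Mollifying $\sqrt{s_{\tau/2}}$ at scale $\tau/2$ gives a function $G$ with $s\le G^2\le s_\tau$ and $|G^{(r)}|\le C_r\tau^{-r}$. By Jackson's theorem, $G$ is uniformly within $\sigma$ of a trigonometric polynomial $\tilde G$ of degree $C_rL\sigma^{-2/r}$.

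Now let $V_b$ be the Fourier transform of the coefficients of $X_b$, with the transverse frequencies held fixed. The frequency supports of the products $\tilde GV_b$ overlap at most $C_r\sigma^{-2/r}$ times. Parseval's identity therefore gives
$$\Big\|\sum_bV_b\Big\|_{s+\sigma^2}^2\le C_r\sigma^{-2/r}\sum_b\|V_b\|^2_{s+\sigma^2}.$$
Multiply by the transverse factors of the spectral density, which are bounded, and integrate. The white noise part is handled by bounded overlap. Since $r$ is arbitrary, (ii) follows.

For (iii), note that on a cube of side larger than $e^{1/\sigma}$ the relevant ratio satisfies $K_k\ge e^{c/\sigma}$. There $C\sigma^{-2}=K_k^{o(1)}$, so (i) and (ii) imply (6).

To prove (18) we must bound $h^{\mathsf H}\Sigma_{b^+}^{-1}h$ for $h=\sum_\ell c_\ell h_\ell$ with $\sum_\ell|c_\ell|^2=1$. The bound $CL\sigma^{-2}$ is immediate, and it implies the second bound on large cubes. On the remaining cubes, (27) shows that every $a$ supported in $b^+$ satisfies
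$$|\langle a,h\rangle|^2\le C\sum_\pm\int s(\theta_2)\,|\hat a(\pm\omega,\theta_2)|^2\,d\theta_2\le C_r\,\tau^{-1-\alpha}\,a^{\mathsf H}\Sigma a .$$
By duality, $h^{\mathsf H}\Sigma_{b^+}^{-1}h\le\sigma^{-o(1)}L^{1+\alpha}$. ∎
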